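\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{d^P_{\mathbf c}(\mathbf s)}

\title{Making change with circuit walks in polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circuit augmentation scheme solves a linear program by following a
\emph{monotone circuit walk}, a sequence of maximal improving steps in
directions determined by the constraint matrix. Black, N\"obel, and Steiner
proved that, for every fixed $\varepsilon>0$, it is NP-hard to approximate a
shortest such walk within a factor of $m^{1-\varepsilon}$, even in a polygon
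with $m$ edges.

We give a short proof of their theorem. From positive integers
$a_1<\dots<a_n$ and $S$ we write down a polygon with $2n+3$ edges in which the
shortest walk has length exactly $1+\min\{\kappa,n\}$, where $\kappa$ is the
least number of coins of values $a_1,\dots,a_n$ that add up to $S$. The
analysis is a single induction along the walk. The formula also shows that the
known $m/K$-approximations, for constant $K$, are optimal unless
$\mathrm{FPT}=\mathrm{W}[1]$.
\end{abstract}

\section{Introduction}

Circuit augmentation extends the simplex method by enlarging the set of
directions in which one may move~\cite{DHL15}. The permitted directions, called
\emph{circuits}, include the directions of all edges of the feasible polytope,
and each may be used at any point where it is feasible. A step follows an
improving circuit until the boundary stops it. The resulting sequence of points
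is a \emph{monotone circuit walk}, and the length of a shortest walk to an
optimum bounds from below the number of iterations of every scheme of this kind.

Natura~\cite{Nat26} recently proved that there is always such a walk of length
polynomial in the number of constraints. Finding a nearly shortest one is
another matter. De Loera, Kafer, and Sanit\`a~\cite{DKS22} showed that
approximation within a factor below $2$ is NP-hard, and Cardinal and
Steiner~\cite{CS23} extended this to every constant factor. For walks along
edges, computing distances is now known to be NP-hard even on simple polytopes,
by work of Black and Steiner~\cite{BS26} and of Dorfer~\cite{Dor26}. All these
reductions use polytopes of growing dimension. For edge walks this is to be
expected, since in fixed dimension the whole graph can be computed in
polynomial time. Black, N\"obel, and Steiner~\cite{BNS25} discovered that
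circuit walks behave differently: the following problem is hard already in the
plane.

\begin{mdframed}
\noindent\textsc{Monotone Circuit Distance}

\noindent\textbf{Input:} A rational system $A\mathbf x\le\mathbf b$ describing
a polytope $P\subseteq\mathbb R^d$, a starting vertex $\mathbf s$, an objective
$\mathbf c\in\mathbb Q^d$, and an integer $k\ge0$.

\noindent\textbf{Decision:} Can a $\mathbf c$-monotone circuit walk get from
$\mathbf s$ to a $\mathbf c$-maximal vertex in at most $k$ moves?
\end{mdframed}

\subsection*{Our results.}

\paragraph*{Approximation hardness.}
We give a new, self-contained proof of the main theorem of~\cite{BNS25}. Write
$\dist$ for the length of a shortest monotone circuit walk from $\mathbf s$ to
an optimum.

\begin{theorem}[{\cite[Theorem 2]{BNS25}}]\label{thm:main}
Fix $\varepsilon>0$. Given an instance $(P,\mathbf s,\mathbf c,k)$ of
\textsc{Monotone Circuit Distance} in which $P$ is a polygon with $m$ edges, it
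is NP-hard to distinguish $\dist\le k$ from $\dist>m^{1-\varepsilon}k$.
\end{theorem}

In particular, on polygons it is NP-hard to compute a shortest monotone circuit
walk, or to approximate one within a factor of $m^{1-\varepsilon}$.

\paragraph*{Comparison with the original proof.}
We keep two geometric ideas from~\cite{BNS25}. First, a walk that crosses back
and forth between two parallel edges adds up the slopes it uses, and so can
encode subset sum with repetition. Second, a symmetric chain of rapidly
shrinking edges can force a walk to visit many vertices. Polygons with circuit
distance linear in the number of edges were first found by Borgwardt, De Loera,
and Finhold~\cite{BDF16}.

In~\cite{BNS25} the two ideas are realized by separate gadgets. A recursively
defined chain is placed in one corner of a rectangle by a sequence of affine
maps, and a second chain in the opposite corner supplies the input numbers as
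slopes. One then has to control how the parts interact. The directions of the
first chain perturb the sum being computed, and a further induction is needed
to exclude shortcuts from a side of the rectangle into that chain.

Here \emph{one chain does both jobs}: its slopes are the input numbers. Any
distinct positive integers will serve, provided that the edges shrink fast
enough. The polygon is given by a formula and the sums are computed without
error. One inequality (Observation~\ref{obs:landing}) controls both where a
walk enters the chain and how it proceeds afterwards.

\paragraph*{The exact threshold.}
For every constant $K$, exhaustive search gives a polynomial-time
$\max\{1,m/K\}$-approximation on polygons~\cite[Remark 4]{BNS25}. As a
by-product of our proof, $K$ cannot be allowed to grow, however slowly.

\begin{corollary}[$\ast$]\label{cor:tight}
Let $h\colon\mathbb Z_{\ge1}\to\mathbb Z_{\ge1}$ be computable, non-decreasing,
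and unbounded. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm
approximates shortest monotone circuit walks in polygons with $m$ edges within
a factor of $\max\{1,m/h(m)\}$.
\end{corollary}

\paragraph*{Organization.}
Section~\ref{sec:overview} states our distance formula, deduces
Theorem~\ref{thm:main} from it, and explains the construction informally.
Section~\ref{sec:formal} proves the formula. The two statements marked with
$\ast$ are proved in Appendix~\ref{sec:missing}.

\section{Overview of the proof}\label{sec:overview}

We use the same definitions as~\cite{BNS25}, and write $[n]=\{1,\dots,n\}$.

\begin{definition}
Let $P=\{\mathbf x\in\mathbb R^d: A\mathbf x\le\mathbf b\}$ be a
$d$-dimensional polytope. A \emph{circuit} is a non-zero vector orthogonal to
$d-1$ linearly independent rows of $A$. A \emph{circuit move} takes
$\mathbf p\in P$ to $\mathbf p+\alpha\mathbf g$, where $\mathbf g$ is a circuit
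and $\alpha=\max\{\lambda:\mathbf p+\lambda\mathbf g\in P\}$ is required to be
positive. A \emph{$\mathbf c$-monotone circuit walk} of length $r$ is a
succession of $r$ circuit moves, each of which strictly increases
$\mathbf c^\top\mathbf x$.
\end{definition}

Our polygons are described by one inequality per edge. Since $d-1=1$, their
circuits are exactly the non-zero vectors parallel to an edge.

We reduce from the following problem. It is NP-hard because it contains
\textsc{3-Dimensional Matching}~\cite{Kar72}, where the sets are triples and
$k=|U|/3$.

\begin{mdframed}
\noindent\textsc{Exact $k$-Cover}

\noindent\textbf{Input:} A finite set $U$, a family $\mathcal F$ of distinct
non-empty subsets of $U$, and an integer $k$ with $1\le k\le|U|$.

\noindent\textbf{Decision:} Do some $k$ members of $\mathcal F$ partition $U$?
\end{mdframed}

A \emph{coin instance} consists of positive integers $a_1<\dots<a_n$, the
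\emph{coins}, and a positive integer $S$. We denote by $\kappa$ the least number
of coins with sum $S$, repetitions allowed, and set $\kappa=\infty$ if $S$ is
not a sum of coins. The usual encoding of sets as digit strings gives the next
lemma. The number of coins can be chosen freely because coins larger than $S$
do not affect $\kappa$.

\begin{lemma}[$\ast$]\label{lem:coins}
Given an instance $(U,\mathcal F,k)$ of \textsc{Exact $k$-Cover} and a positive
integer $n\ge|\mathcal F|$, one can compute, in time polynomial in $|U|+n$, a
coin instance with $n$ coins such that $\kappa=k$ if the answer is yes and
$\kappa=\infty$ otherwise.
\end{lemma}

All of the geometry is contained in the following formula.

\begin{theorem}\label{thm:formula}
Given a coin instance with $n$ coins, one can compute in polynomial time a
polygon $P$ with $2n+3$ edges, a vertex $\mathbf s$, and an objective
$\mathbf c$ with a unique maximizer on $P$, such that
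\[
  \dist=1+\min\{\kappa,n\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:formula}]
Given $(U,\mathcal F,k)$, put
$n=|\mathcal F|+(3k+3)^{\lceil1/\varepsilon\rceil}$, and apply
Lemma~\ref{lem:coins} and then Theorem~\ref{thm:formula}. For fixed
$\varepsilon$ this takes polynomial time. The polygon has $m=2n+3$ edges, so
$m^\varepsilon\ge3(k+1)$. For a yes-instance we get $\dist\le k+1$. For a
no-instance we get
\[
  \dist=n+1>m/3\ge m^{1-\varepsilon}(k+1).
\]
Thus $(P,\mathbf s,\mathbf c,k+1)$ has the required gap.
\end{proof}

\subsection{Overview of the reduction}

Let $M=a_n$ be the largest coin. The polygon has two vertical \emph{walls} at
$x=\pm1$, a horizontal top edge, and a symmetric convex \emph{floor} with slopes
$\pm a_1,\dots,\pm a_n$; see Figure~\ref{fig:polygon}. The goal is to descend to
the lowest point, the origin. The floor edges shrink so quickly towards the
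origin that the floor lies only slightly below the graph of $M|x|$.

We start on a wall at height $M+2S$. Crossing to the other wall with slope
$\pm a_i$ lowers the height by $2a_i$. If the coins used add up to $S$, we
arrive at height $M$, and one move parallel to the steepest floor edge hits the
origin. Any other way of reaching the floor misses the origin by a wide margin,
because all heights on the walls are integers. From then on, a move either
slides down to the next vertex, or crosses the polygon and reduces $|x|$ by a
factor of at most $4M$. We separate consecutive vertices by a factor of
$(4M)^n$, so a short walk cannot skip any of these levels.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=2cm,y=0.45cm,font=\small]
  \foreach \offset in {0,3.6}{
    \begin{scope}[shift={(\offset,0)}]
      \draw[thick,fill=gray!10] (0,0)--(.12,.12)--(.4,.68)--(1,3.08)--(1,10)
        --(-1,10)--(-1,3.08)--(-.4,.68)--(-.12,.12)--cycle;
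      \foreach \vx/\vy in {0/0,.12/.12,.4/.68,1/3.08,1/10}{
        \fill (\vx,\vy) circle (1.3pt);
        \fill (-\vx,\vy) circle (1.3pt);}
      \node[above] at (1,10) {$\mathbf s$};
      \node[below] at (0,0) {$\mathbf t$};
    \end{scope}}
  \draw[red,thick] (1,10)--(-1,8)--(1,4)--(0,0);
  \node[right] at (1,10) {$M+2S$};
  \node[right] at (1,4) {$M$};
  \begin{scope}[shift={(3.6,0)}]
    \draw[blue,very thick] (1,10)--(-1,6)--(.82,2.36)--(-.492,1.048)
      --(-.4,.68)--(-.12,.12)--(0,0);
  \end{scope}
\end{tikzpicture}
\caption{The polygon for coins $1,2,4$ and $S=3$, with the inner floor edges
greatly enlarged. Left: the walk given by $3=1+2$. Right: a walk that misses
the origin and then descends the floor level by level.}
\label{fig:polygon}
\end{figure}

\section{Formal construction and proofs}\label{sec:formal}

Fix a coin instance $a_1<\dots<a_n$, $S$. Set
\[
  M=a_n,\qquad q=\frac1{4M},\qquad x_0=0,\qquad
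  x_j=q^{\,n(n-j)}\quad(j\in[n]).
\]
Thus $x_n=1$, and $x_{j-1}\le q^nx_j$ for all $j\in[n]$. Let
$f\colon[-1,1]\to\mathbb R$ be the even continuous function with $f(0)=0$ that
has slope $a_j$ on $[x_{j-1},x_j]$. It is convex, increases strictly with
$|x|$, and satisfies $0\le f(x)\le M|x|$. Moreover,
\begin{equation}\label{eq:floor}
  f(x)\ge a_j(x-x_{j-1})\ge a_jx-Mx_{j-1}
  \qquad\text{for }x\in[x_{j-1},x_j].
\end{equation}
In particular, $M-\frac14\le f(1)\le M$. Define
\[
  P=\{(x,y): |x|\le1,\ f(x)\le y\le M+2S\},\qquad
  \mathbf s=(1,M+2S),\qquad \mathbf c=(0,-1).
\]
The edges of $P$ are the top edge, the two walls, and the $2n$ linear pieces of
the graph of $f$, which we call the floor. They correspond to the $2n+3$
inequalities
\[
  y\le M+2S,\qquad \pm x\le1,\qquad
  \pm a_jx-y\le a_jx_j-f(x_j)\quad(j\in[n]).
\]
Every number here is an integer multiple of $(4M)^{-n(n-1)}$ of absolute value
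at most $M+2S$, so the system can be computed in polynomial time. The unique
$\mathbf c$-maximal point is the vertex $\mathbf t=(0,0)$. Up to positive
scaling, the improving circuits are
\[
  (0,-1)\qquad\text{and}\qquad(\pm1,-a_i)\quad(i\in[n]).
\]

The \emph{intercept} of a non-vertical line is its height at $x=0$. A move
along a line with large intercept cannot land close to $\mathbf t$.

\begin{observation}\label{obs:landing}
If a line with slope $a_i$ and intercept $\beta$ meets the floor at
$(x',f(x'))$, then $|x'|\ge2q\beta$.
\end{observation}
\begin{proof}
We have $\beta=f(x')-a_ix'\le2M|x'|$.
\end{proof}

This is enough to locate the end of every short walk.

\begin{lemma}\label{lem:invariant}
Let $0\le r\le\min\{\kappa,n\}$, and let $(x,y)$ be the endpoint of a
$\mathbf c$-monotone circuit walk of length $r$ from $\mathbf s$. Then at least
one of the following holds.
\begin{itemize}
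\item[$(\mathrm W_r)$] $|x|=1$ and $y=M+2(S-\sigma)$, where $\sigma$ is a sum
  of $r$ coins.
\item[$(\mathrm F_r)$] $y=f(x)$ and $q^rx_j\le|x|\le x_j$ for some $j\in[n]$
  with $j>n-r$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $r$. The point $\mathbf s$ satisfies $(\mathrm W_0)$. Let
$r<\min\{\kappa,n\}$, let $(x,y)\in P$ satisfy $(\mathrm W_r)$ or
$(\mathrm F_r)$, and consider an improving circuit move from $(x,y)$ to
$(x',y')$. By symmetry we may assume $x>0$.

\smallskip
\textbf{Case 1: $(\mathrm W_r)$ holds.}
The directions $(1,-a_i)$ are infeasible. The direction $(0,-1)$ leads to
$(1,f(1))$, which satisfies $(\mathrm F_{r+1})$ with index $n$. A move in
direction $(-1,-a_i)$ ends on the left wall or on the floor. If it ends on the
left wall, then $y'=y-2a_i$, and $(\mathrm W_{r+1})$ holds.

Suppose that it ends on the floor. The height $y$ is an integer with
$y\ge f(1)\ge M-\frac14$. Also $y\ne M$, since $r<\kappa$ implies
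$\sigma\ne S$. Hence $y\ge M+1$, and the line of the move has intercept
$y-a_i\ge1$. Observation~\ref{obs:landing} gives $|x'|\ge2q\ge q^{r+1}x_n$, so
$(\mathrm F_{r+1})$ holds with index $n$.

\smallskip
\textbf{Case 2: $(\mathrm F_r)$ holds with index $j$.}
Since $r\le n-1$, we have $j\ge2$ and
\begin{equation}\label{eq:far}
  x\ge q^{n-1}x_j\ge4Mx_{j-1}.
\end{equation}
Thus $x_{j-1}<x\le x_j$, and the floor has slope $a_j$ immediately to the left
of $(x,y)$. The directions $(0,-1)$ and $(1,-a_i)$ leave $P$ at once, and so
does $(-1,-a_i)$ for $i>j$. Hence the move has direction $(-1,-a_i)$ with
$i\le j$.

If $i=j$, the move follows an edge to the vertex $(x_{j-1},f(x_{j-1}))$. This
vertex satisfies $(\mathrm F_{r+1})$ with index $j-1>n-(r+1)$.

If $i<j$, then $a_j-a_i\ge1$. By \eqref{eq:floor} and \eqref{eq:far}, the line
of the move has intercept
\[
  f(x)-a_ix\ge(a_j-a_i)x-Mx_{j-1}\ge x/2.
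\]
As $y'<f(x)\le f(1)$, the boundary point $(x',y')$ lies on the floor, and
$|x'|<x\le x_j$. Observation~\ref{obs:landing} gives
$|x'|\ge qx\ge q^{r+1}x_j$, so $(\mathrm F_{r+1})$ holds with index $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Only the distance remains to be determined. Both alternatives in
Lemma~\ref{lem:invariant} imply $x\ne0$. So no monotone circuit walk of length
at most $\min\{\kappa,n\}$ leads from $\mathbf s$ to $\mathbf t$, which is the
lower bound.

Walking down the right wall and then along $n$ floor edges shows
$\dist\le n+1$. If $\kappa$ is finite, write $S=a_{i_1}+\dots+a_{i_\kappa}$ and
put
\[
  \mathbf p_r=\bigl((-1)^r,\ M+2(S-a_{i_1}-\dots-a_{i_r})\bigr)
  \qquad(0\le r\le\kappa).
\]
Since $f(1)\le M$, these points lie alternately on the two walls, starting with
$\mathbf p_0=\mathbf s$. Each step
$\mathbf p_r-\mathbf p_{r-1}=2((-1)^r,-a_{i_r})$ follows an improving circuit,
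and it is maximal because $|x|\le1$ on $P$. From $\mathbf p_\kappa=(\pm1,M)$,
the improving circuit $(\mp1,-a_n)$ leads to $\mathbf t$. This step is maximal
because $y\ge0$ on $P$. Hence $\dist\le\kappa+1$.
\end{proof}

\section{Concluding remarks}

Monotonicity is essential in Lemma~\ref{lem:invariant}: it prevents a walk that
has reached the floor from climbing back onto a wall at a non-integral height.
The argument therefore does not settle the conjecture of~\cite{BNS25} that
circuit distance in polygons remains NP-hard without the monotonicity
requirement. Like the original reduction, ours uses exponentially large
numbers, so it does not give strong NP-hardness.

\appendix
\section{Missing proofs}\label{sec:missing}

The encoding below goes back to Karp~\cite{Kar72}. The extra leading digit,
which counts the summands, is used in the same way
in~\cite[Theorem 10]{BNS25}.

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
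Let $U=\{0,\dots,u-1\}$ and $B=k+1$. Define
\[
  a_E=B^u+\sum_{e\in E}B^e\quad(E\in\mathcal F),\qquad
  S=kB^u+\sum_{e\in U}B^e.
\]
The numbers $a_E$ are distinct and at most $S$. As coins, take these numbers
together with $S+1,\dots,S+n-|\mathcal F|$, sorted increasingly.

A partition of $U$ into $k$ members of $\mathcal F$ gives $k$ coins with sum
$S$. Conversely, suppose that $S$ is a sum of $r$ coins. None of them exceeds
$S$, so they have the form $a_{E_1},\dots,a_{E_r}$. Each is at least $B^u$,
while $S<(k+1)B^u$, so $r\le k<B$. Adding them in base $B$ therefore produces
no carries. Comparing digits shows that $r=k$ and that every $e\in U$ lies in
exactly one of $E_1,\dots,E_r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The problem \textsc{Perfect Code} asks whether a given graph has $k$ vertices
whose closed neighborhoods partition the vertex set. Downey and
Fellows~\cite{DF95} proved that it is $\mathrm W[1]$-hard with parameter $k$.
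Taking $\mathcal F$ to be the family of closed neighborhoods shows the same for
\textsc{Exact $k$-Cover}.

Suppose that the approximation algorithm exists. Given $(U,\mathcal F,k)$,
compute the least positive integer $g(k)$ with $h(g(k))\ge3(k+1)$. Apply
Lemma~\ref{lem:coins} and Theorem~\ref{thm:formula} with
$n=|\mathcal F|+k+g(k)$, and run the algorithm on the resulting polygon, which
has $m=2n+3\ge g(k)$ edges. For a yes-instance it returns a walk of length at
most
\[
  \max\{1,m/h(m)\}\cdot(k+1)\le\max\{k+1,m/3\}<n+1.
\]
For a no-instance every monotone circuit walk to the optimum has length at
least $n+1$. This decides \textsc{Exact $k$-Cover} in time polynomial in
$|U|+|\mathcal F|+g(k)$, plus the time needed to compute $g(k)$. Hence
$\mathrm{FPT}=\mathrm W[1]$.
\end{proof}

\end{document}
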